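# On the traveling salesman problem with an asymmetric relaxed Monge matrix

Claude

*Autonomous unpublished manuscript*

#### Abstract

Burkard and Deĭneko proved that the traveling salesman problem with a symmetric relaxed Monge matrix is pyramidally solvable, and asked for the complexity of the asymmetric case. We show that this case is strongly NP-hard, and we extend their theorem as follows. If a distance matrix becomes symmetric after deleting $k\ge1$ cities and violates the relaxed Monge conditions at no more than $q$ indices, then some optimal tour leaves every set $\{1,\ldots,t\}$ at most $k+q$ times. This bound is attained for all $k$ and $q$, and it gives an $\mathrm O(n^{2(k+q)})$ algorithm when $k$ and $q$ are fixed. For relaxed Monge matrices with entries written in binary, the problem is W[1]-hard in $k$, and it is NP-hard even if the asymmetric pairs of cities form a matching.

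Keywords: Traveling salesman problem; Relaxed Monge matrix; Pyramidal tour; Computational complexity; Algorithms

## 1. Introduction

An instance of the traveling salesman problem (TSP) is an $n\times n$ matrix $C=(c_{ij})$ of distances between the cities $1,\ldots,n$, where $n\ge3$. A tour is a cyclic permutation $\tau=\langle 1,\tau(1),\tau(\tau(1)),\ldots\rangle$ of the cities, and the task is to find a tour of minimum length
$$C(\tau)=\sum_{i=1}^n c_{i\tau(i)}.$$
The pairs $(i,\tau(i))$ are the arcs of $\tau$. We allow negative distances, since adding a constant to all entries does not change the problem.

The TSP is NP-hard, but many systems of inequalities on $C$ make it tractable (see the surveys [5,9]). A classical example is the Monge condition
$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad (i<r,\ j<s).\tag{1}$$
For symmetric Monge matrices, Supnick [12] found one tour that is always optimal. For arbitrary Monge matrices, some optimal tour is *pyramidal*: it climbs monotonically from $1$ to $n$ and then descends monotonically. Classes with this property are called *pyramidally solvable*, and dynamic programming solves them in $\mathrm O(n^2)$ time [9].

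Burkard and Deĭneko [4] kept only the following inequalities from (1), for all $i$ and all distinct $j,l>i+1$:
$$c_{i,i+1}+c_{jl}\le c_{il}+c_{j,i+1},\tag{2}$$
$$c_{i+1,i}+c_{jl}\le c_{i+1,l}+c_{ji}.\tag{3}$$
A matrix satisfying them is a *relaxed Monge matrix*, or RM-matrix. The main theorem of [4] states that the TSP on symmetric RM-matrices is pyramidally solvable. Burkard and Deĭneko showed by an example that this fails without symmetry. They posed the complexity of the asymmetric case as an open problem and expressed the hope that it is polynomial.

Further solvable asymmetric cases were found by Baki and Kabadi [2], by Enomoto, Oda and Ota [7], and by Oda [11], who treated an asymmetric analogue of the conditions of Van der Veen [13]. Deĭneko et al. [6] classified the four-point conditions for the symmetric TSP. These works concern other systems of inequalities, and to our knowledge the problem from [4] has remained open.

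In this note we solve that problem and determine how the theorem of [4] extends when its two hypotheses are weakened. Call a pair $\{i,j\}$ *asymmetric* if $c_{ij}\ne c_{ji}$. Let $k(C)$ be the smallest size of a nonempty set of cities that meets every asymmetric pair. This vertex cover parameter was used by Behrendt et al. [3] for approximation algorithms. Call an index $i$ *regular* if (2)–(3) hold for this $i$ and all distinct $j,l>i+1$, and let $q(C)$ be the number of indices that are not regular. Thus a symmetric RM-matrix has $k(C)=1$ and $q(C)=0$.

The *width* of a tour is the largest number of its arcs that leave a set of the form $\{1,\ldots,t\}$. The tours of width one are exactly the pyramidal tours. Up to a factor of two, width is the tonicity used by Alkema et al. [1] for Euclidean instances.

In Section 2 we prove that every matrix $C$ has an optimal tour of width at most $k(C)+q(C)$. For fixed $k$ and $q$, the TSP with $k(C)\le k$ and $q(C)\le q$ is therefore solvable in $\mathrm O(n^{2(k+q)})$ time. The case $k=1$, $q=0$ contains the theorem of [4] together with its running time.

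In Section 3 we show that the width bound is exact for all $k\ge1$ and $q\ge0$, and that the TSP on RM-matrices is W[1]-hard with parameter $k(C)$. We also determine its complexity under every restriction on the graph of asymmetric pairs that is closed under subgraphs.

The reduction in Section 3 uses large numbers. In Section 4 we prove that the TSP on general RM-matrices is NP-hard even with integer entries between $0$ and $4n^2$.

## 2. The TSP on nearly symmetric RM-matrices

As in [4], we use the tour-improvement technique of Van der Veen (see [13]). The transformation in [4] reverses one subpath of the tour, which may be expensive in an asymmetric matrix. We instead reverse several subpaths at once, chosen so that they avoid the cities responsible for the asymmetry.

A city is a *valley* of a tour if both its neighbors on the tour are larger, and a *peak* if both are smaller. Let $w_t$ be the number of arcs leaving $\{1,\ldots,t\}$. Induction on $t$ gives
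$$w_t=\#\{\text{valleys}\le t\}-\#\{\text{peaks}\le t\}.\tag{4}$$
Throughout the paper, $D$ denotes the symmetric matrix with entries $|i-j|$. It satisfies (2) and (3) with slack
$$2(\min\{j,l\}-i-1)\ge2.\tag{5}$$

**Theorem 2.1.** *Every matrix $C$ has an optimal tour of width at most $k(C)+q(C)$.*

**Proof.** Let $X$ be a set of $k(C)$ cities such that $c_{ij}=c_{ji}$ whenever $i,j\notin X$. Among the optimal tours for $C$, choose $\tau$ with minimum $D(\tau)$.

Each transformation below is shown not to increase the $C$-length by using at least one of the inequalities (2)–(3) at regular indices, and possibly symmetry outside $X$. By (5), the same calculation shows that it strictly decreases the $D$-length. Hence we have a contradiction whenever such a transformation produces a tour.

Let $V$ be the set of valleys $v>1$ such that $v-1$ is regular and is not a peak. We shall prove that
$$|V|+1\le |X|.\tag{6}$$
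This suffices. A valley $v$ for which $v-1$ is a peak is canceled by that peak in (4), and there are at most $1+|V|+q(C)$ other valleys. Since $X$ is nonempty, we may assume that $V\ne\emptyset$.

*Step 1: Switches do not cross.* A *switch* at a regular index $i$ is a pair of arcs $(a,l),(j,b)$ of $\tau$ with $\{a,b\}=\{i,i+1\}$ and $j,l>i+1$. If $j\ne l$, then by (2) or (3), replacing these arcs by $(a,b),(j,l)$ does not increase their total length.

Two switches *cross* if their four arcs are distinct and alternate along the tour. Suppose that this happens. Deleting the four arcs leaves four nonempty paths, and $\tau=\langle P_1,P_2,P_3,P_4\rangle$. In each switch, $j$ and $l$ lie on different paths, so $j\ne l$. Making both replacements gives the tour $\langle P_1,P_4,P_3,P_2\rangle$, a contradiction.

*Step 2: The set $V$ contains no two consecutive numbers.* Suppose that $v$ and $w=v+1$ belong to $V$, and put $u=v-1$. The indices $u$ and $v$ are regular. Since $u$ is not a peak, it has a larger neighbor $x$. After reversing $\tau$ and transposing $C$ if necessary, which interchanges (2) and (3), we have $x=\tau(u)$. Put $y=\tau^{-1}(v)$ and $z=\tau(w)$. As $v$ and $w$ are valleys, $x$ and all neighbors of $v$ and $w$ exceed $w$.

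Follow the tour from $u$. If $w$ is reached before $v$, then the switch $(u,x),(y,v)$ at $u$ crosses the switch $(v,\tau(v)),(\tau^{-1}(w),w)$ at $v$, contrary to Step 1. Therefore
$$\tau=\langle u,x,\ldots,y,v,\ldots,w,z,\ldots\rangle,$$
where possibly $x=y$, but $y\ne z$. Inequality (3) at $v$ and inequality (2) at $u$ give
$$c_{wv}+c_{yz}\le c_{wz}+c_{yv},\qquad c_{uv}+c_{wx}\le c_{ux}+c_{wv}.$$
Their sum shows that the tour $\langle u,v,\ldots,w,x,\ldots,y,z,\ldots\rangle$ is no longer than $\tau$, a contradiction.

*Step 3: A system of chords.* For each $v\in V$, choose an arc $e_v$ joining $v-1$ to a larger city. That city exceeds $v$, because $v$ is a valley. Name the two arcs at $v$ as follows. If $e_v$ leaves $v-1$, then $f_v$ enters $v$ and $g_v$ leaves $v$. If $e_v$ enters $v-1$, then $f_v$ leaves $v$ and $g_v$ enters $v$. In either case $e_v,f_v$ is a switch. The smaller end of $e_v$ is $v-1$, and that of $f_v$ and $g_v$ is $v$. By Step 2, all $3|V|$ arcs are therefore distinct.

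Draw $\tau$ as a circle. For each $v\in V$, draw the chord between the midpoints of $e_v$ and $g_v$. These chords do not cross. Indeed, the switches $e_v,f_v$ do not cross, and moving an endpoint from $f_v$ to the adjacent arc $g_v$ passes no other endpoint. The chords thus divide the disk into $|V|+1$ regions, and each city lies on the boundary of exactly one region.

Consider a region $R$ bounded by $s\ge1$ chords. Write
$$\tau=\langle Q_1,P_1,\ldots,Q_s,P_s\rangle,$$
where the nonempty paths $Q_1,\ldots,Q_s$ consist of the cities of $R$, and $P_1,\ldots,P_s$ are the paths cut off by its chords. For one such path $P$, cut off by the chord of $v$, let $(\alpha,\alpha')$ be the arc entering $P$ and $(\beta,\beta')$ the arc leaving $P$. These are the arcs $e_v$ and $g_v$ in some order. Consequently:

- $\alpha$ and $\beta'$ belong to $R$, while $\alpha'$ and $\beta$ belong to the region on the other side of the chord;
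- one of the sets $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ equals $\{v-1,v\}$, and the other consists of two distinct cities larger than $v$.

We say that this chord *blocks* $R$ if both $\alpha'$ and $\beta$ lie in $X$.

*Step 4: Every region without a city of $X$ is blocked by one of its chords.* Suppose that $R$ has no city of $X$ and is not blocked. Let $\overline Q_i$ be the reverse of $Q_i$, and consider the tour
$$\tau'=\langle P_s,\overline Q_s,P_{s-1},\overline Q_{s-1},\ldots,P_1,\overline Q_1\rangle .$$
The paths $Q_i$ avoid $X$, so reversing them does not change their lengths. At each chord of $R$, the arcs $(\alpha,\alpha'),(\beta,\beta')$ are replaced by $(\beta',\alpha'),(\beta,\alpha)$. We claim that
$$c_{\beta'\alpha'}+c_{\beta\alpha}\le c_{\alpha\alpha'}+c_{\beta\beta'}.\tag{7}$$
Whichever of the two sets equals $\{v-1,v\}$, conditions (2)–(3) at $v-1$ give
$$c_{\alpha\beta}+c_{\beta'\alpha'}\le c_{\alpha\alpha'}+c_{\beta'\beta},\qquad
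c_{\beta\alpha}+c_{\alpha'\beta'}\le c_{\beta\beta'}+c_{\alpha'\alpha}.$$
Recall that $\alpha,\beta'\notin X$. If $\beta\notin X$, the first inequality is (7). If $\alpha'\notin X$, the second is (7). One of these cases applies because the chord does not block $R$. Summing (7) over the chords of $R$ gives $C(\tau')\le C(\tau)$, a contradiction.

*Step 5: Counting the regions.* We assign a city of $X$ to every region. A region that has cities of $X$ receives the largest of them. For any other region $R$, choose a blocking chord, say that of $v$, and assign to $R$ the city $\xi=\min\{\alpha',\beta\}$.

This assignment is injective. Distinct regions of the first kind receive distinct cities. A city $\xi$ assigned by the second rule is not assigned by the first, because $\max\{\alpha',\beta\}$ is a larger city of $X$ in the same region. Finally, $\xi\in\{v-1,v\}$, and these pairs are disjoint by Step 2. Hence $\xi$ determines the chord, and $R$ is the region bordering this chord on the side opposite to $\xi$. This proves (6) and the theorem. $\square$

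The next proposition is the standard extension of the dynamic program for pyramidal tours [9]. We include the proof to obtain the exponent.

**Proposition 2.2.** *For fixed $w\ge1$, a shortest tour among those of width at most $w$ can be found in $\mathrm O(n^{2w})$ time.*

**Proof.** For $t<n$, the arcs of a tour inside $\{1,\ldots,t\}$ form $w_t$ disjoint paths covering this set, where a single city counts as a path. We build such path systems by adding the cities in increasing order, never allowing more than $w$ paths. A new city forms a path by itself, is attached to the beginning or the end of a path, or joins the end of one path to the beginning of another. City $n$ closes a system consisting of one path. This process generates exactly the tours of width at most $w$.

The possible continuations and their costs depend only on the set of pairs (first city, last city) of the paths. We take this set as the state and keep a shortest system for each state. Each state has $\mathrm O(w^2)$ successors.

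At stage $t$ there are $\mathrm O(n^{2w-2})$ states with fewer than $w$ paths. In a state with $w$ paths, city $t$ is an end of a path, since otherwise there were $w+1$ paths at stage $t-1$. So there are $\mathrm O(n^{2w-1})$ such states. Summing over $t$ gives the bound. $\square$

**Corollary 2.3.** *For fixed $k\ge1$ and $q\ge0$, the TSP on matrices with $k(C)\le k$ and $q(C)\le q$ is solvable in $\mathrm O(n^{2(k+q)})$ time. The TSP on RM-matrices that are symmetric outside the row and column of one city is pyramidally solvable.*

The algorithm needs neither the set $X$ nor the positions of the irregular indices.

## 3. Lower bounds in terms of the asymmetric pairs

We construct instances by combining simple RM-matrices. Nonnegative combinations of RM-matrices are again RM-matrices. Moreover, by (5), $D+P$ is an RM-matrix for every matrix $P$ with entries in $\{0,-1\}$.

Suppose that $M_1,\ldots,M_r$ are integer matrices, and that within each of them any two off-diagonal entries differ by less than $n$. Put $N=n^2$ and
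$$[M_1,\ldots,M_r]=\sum_{s=1}^r N^{r-s}M_s .$$
Under each $M_s$, the lengths of two tours differ by at most $N-1$. Hence the optimal tours for this matrix are obtained lexicographically: keep the tours that minimize $M_1$, among these keep those that minimize $M_2$, and so on.

Let $E_{ij}$ have a single nonzero entry, equal to $1$, in position $(i,j)$. For indices in the appropriate ranges, define
$$\begin{aligned}
S_a&=-\sum_{i=1}^{a}(E_{i,i+1}+E_{i+1,i}),\qquad S_0=0,\\
A_a&=S_{a-1}-E_{a,a+1},\\
F_{a,z}&=S_a-E_{az}-E_{za}\qquad(z\ge a+2),\\
H_a&=F_{a,a+2}-E_{a+2,a+1}.
\end{aligned}$$
The matrix $F_{a,z}$ is symmetric. The only asymmetric pair of $A_a$ is $\{a,a+1\}$, and that of $H_a$ is $\{a+1,a+2\}$.

**Lemma 3.1.** *The matrices $A_a$, $F_{a,z}$ and $H_a$ are RM-matrices.*

**Proof.** All entries lie in $\{0,-1\}$. The right-hand side of (2) or (3) consists of an entry joining $i$ to a city $h>i+1$ and an entry joining $i+1$ to a city $h'>i+1$, with $h'\ne h$.

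The first entry can be $-1$ only if $i=a$ and either the matrix is $F_{a,z}$, or it is $H_a$ and $h=a+2$. The second can be $-1$ only if $i<a$, or if the matrix is $H_a$, $i=a$ and $h'=a+2$. Thus at most one of the two entries is $-1$. In each of these cases the entries in positions $(i,i+1)$ and $(i+1,i)$ are both $-1$, so the inequality holds. $\square$

A tour *uses the edge* $\{i,j\}$ if it contains $(i,j)$ or $(j,i)$. We say that $M$ *forces* a property in a set $\mathcal T$ of tours if the tours minimizing $M$ in $\mathcal T$ are exactly those with the property.

**Lemma 3.2.** *Suppose that all tours in $\mathcal T$ use the same edges $\{i,i+1\}$ with $i<a$. Each of the following holds, provided that some tour in $\mathcal T$ has the stated property.*

(a) *$A_a$ forces the arc $(a,a+1)$.*

(b) *$F_{a,z}$ forces the use of both edges $\{z,a\}$ and $\{a,a+1\}$.*

(c) *If all tours in $\mathcal T$ contain $(a-1,a)$, then $H_a$ forces the path $a,a+2,a+1$.*

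**Proof.** The length under $S_{a-1}$ is constant on $\mathcal T$, which gives (a) and (b). In (c), up to a constant, a tour earns $-1$ if the successor of $a$ is $a+1$ or $a+2$, and another $-1$ if it contains $(a+2,a+1)$. It earns both exactly when it contains the path $a,a+2,a+1$. $\square$

We write $\Pi_a$ for the path
$$a,\ a+1,\ a+3,\ a+2 .$$
Each edge $\{i,i+1\}$ with $a\le i\le a+3$ contains an interior city of $\Pi_a$. All tours containing $\Pi_a$ therefore agree on the use of these edges. This allows us to apply Lemma 3.2 to consecutive blocks of four cities.

**Theorem 3.3.** *For all $k\ge1$ and $q\ge0$ there is a matrix $C$ with $k(C)=k$ and $q(C)=q$ whose optimal tours all have width at least $k+q$.*

**Proof.** It suffices to achieve $k(C)\le k$ and $q(C)\le q$, since Theorem 2.1 then implies equality. The case $k=1$, $q=0$ is trivial.

Given distinct cities $y_0,\ldots,y_q>q+1$, let $M_0$ be the symmetric matrix that is $-1$ on the edges of the path
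$$Y:\quad y_0,1,y_1,2,\ldots,q,y_q$$
and $0$ elsewhere. It forces these edges, and all its indices $i>q$ are regular. If $k=1$, take $n=2q+2$ and $C=M_0$. In every optimal tour the cities $1,\ldots,q+1$ are valleys, so the width is at least $q+1$.

Now let $m=k-1\ge1$, and put $a_t=q+4t-3$ for $1\le t\le m$. After the cities $1,\ldots,q+4m$, add the cities $z_1,\ldots,z_m,y_0,\ldots,y_q$, and write $z_{m+1}=y_0$. Let $C$ be the lexicographic combination of $M_0$, $A_{a_1}$, and then, for $t=1,\ldots,m$ in turn,
$$F_{a_t,z_t},\qquad H_{a_t+1},\qquad F_{a_t+2,z_{t+1}} .$$
By Lemma 3.1, $q(C)\le q$. There are $m+1$ asymmetric pairs, so $k(C)\le k$.

The tour $\langle z_1,\Pi_{a_1},\ldots,z_m,\Pi_{a_m},Y\rangle$ has all the properties forced below. After $M_0$, no remaining tour uses an edge $\{i,i+1\}$ with $i\le q$, so Lemma 3.2 applies. The matrices $A_{a_1}$ and $F_{a_1,z_1}$ force the path $z_1,a_1,a_1+1$.

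Once the path $z_t,a_t,a_t+1$ is forced, $H_{a_t+1}$ completes $\Pi_{a_t}$, and $F_{a_t+2,z_{t+1}}$ makes $z_{t+1}$ the next city. If $t<m$, then $F_{a_{t+1},z_{t+1}}$ forces the edges $\{z_{t+1},a_{t+1}\}$ and $\{a_{t+1},a_{t+1}+1\}$. They are traversed in this order, because the predecessor of $z_{t+1}$ is already fixed.

Thus every optimal tour contains the path $z_1,\Pi_{a_1},\ldots,z_m,\Pi_{a_m},z_{m+1}$. Among the cities up to $a_m+2$ it has $q+2m$ valleys and $m-1$ peaks. By (4), its width is at least $q+m+1=q+k$. $\square$

A *feedback vertex set* of a digraph is a set of vertices whose deletion leaves no directed cycle. Deciding whether a digraph has a Hamiltonian cycle is NP-complete [8]. Jacob, Włodarczyk and Zehavi [10, Theorem 1] proved that this problem is W[1]-hard when a feedback vertex set is given and its size is the parameter.

**Theorem 3.4.** *Consider RM-matrices with integer entries written in binary, all of whose asymmetric pairs have the form $\{2i-1,2i\}$. The TSP on these matrices is NP-hard, and it is W[1]-hard with parameter $k(C)$.*

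**Proof.** Let $G$ be a loopless digraph with at least two vertices and a feedback vertex set $\{x_1,\ldots,x_m\}$, $m\ge1$. Let $u_1,\ldots,u_r$ be a topological order of the other vertices. Put $n=5m+r$, $a_t=4t-3$ and $z_t=4m+r+t$. We represent $u_s$ by the single city $4m+s$, and $x_t$ by the path $z_t,\Pi_{a_t}$. Accordingly, define
$$\operatorname{in}(u_s)=\operatorname{out}(u_s)=4m+s,\qquad \operatorname{in}(x_t)=z_t,\qquad \operatorname{out}(x_t)=a_t+2 .$$
Every arc $(x,x')$ of $G$ satisfies $\operatorname{out}(x)<\operatorname{in}(x')$. Let $P$ be the symmetric matrix that is $-1$ on the edges $\{\operatorname{out}(x),\operatorname{in}(x')\}$ arising from arcs of $G$, and $0$ elsewhere. Set
$$C=[A_{a_1},F_{a_1,z_1},H_{a_1+1},\ \ldots,\ A_{a_m},F_{a_m,z_m},H_{a_m+1},\ D,\ D+P].$$
This is an RM-matrix whose entries have $\mathrm O(m\log n)$ bits. Its asymmetric pairs are exactly $\{2i-1,2i\}$ for $1\le i\le 2m$, so $k(C)=2m$.

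By Lemma 3.2, the first $3m$ matrices leave exactly the tours that contain all paths $z_t,\Pi_{a_t}$. These tours correspond to the cyclic orders of the vertices of $G$. Apart from the forced arcs, each has $m+r$ *free* arcs $(\operatorname{out}(x),\operatorname{in}(x'))$, one for each pair of consecutive vertices in the cyclic order.

The value $D(\tau)$ is twice the sum of $i-j$ over the arcs $(i,j)$ of $\tau$ with $i>j$. For the cyclic order $x_1,u_1,\ldots,u_r,x_2,\ldots,x_m$, all free arcs ascend. Hence $D$ leaves exactly the tours in which all free arcs ascend. These include the tours of all Hamiltonian cycles of $G$.

Finally, $P$ vanishes on the forced arcs, and it equals $-1$ on an ascending free arc exactly when that arc comes from an arc of $G$. So an optimal tour $\tau$ for $C$ satisfies $P(\tau)=-(m+r)$ if and only if $G$ is Hamiltonian.

The construction takes polynomial time and $k(C)=2m$, which proves W[1]-hardness. Taking all vertices as the feedback vertex set proves NP-hardness. $\square$

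Thus the exponent in Corollary 2.3 cannot be made independent of $k$ unless FPT = W[1]. We also obtain a dichotomy. The *asymmetry graph* of $C$ consists of the asymmetric pairs and their ends.

**Corollary 3.5.** *Let $\mathcal G$ be a class of graphs closed under isomorphism and subgraphs. Consider the TSP on RM-matrices with entries written in binary and with asymmetry graph in $\mathcal G$. This problem is NP-hard if $\mathcal G$ contains matchings of every size, and it is solvable in polynomial time otherwise.*

**Proof.** The first case follows from Theorem 3.4. Suppose that $\mathcal G$ omits the matching with $r$ edges. In any graph of $\mathcal G$, a maximal matching has fewer than $r$ edges, and its ends meet every edge. Hence $k(C)\le 2r$, and Corollary 2.3 applies. $\square$

## 4. The TSP on general RM-matrices

We now give a reduction with small numbers. To check the RM-property we use the following proposition. It is stated in [4, Proposition 2.2] for symmetric matrices, and the recursion used there adapts to the general case.

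**Proposition 4.1.** *A matrix is an RM-matrix if and only if (2)–(3) hold whenever $\min\{j,l\}=i+2$. In particular, RM-matrices can be recognized in $\mathrm O(n^2)$ time.*

**Proof.** Put $\Delta(a,b,j,l)=c_{al}+c_{jb}-c_{ab}-c_{jl}$. Conditions (2)–(3) say that this is nonnegative when $\{a,b\}=\{i,i+1\}$. For distinct $j,l>i+2$ we have
$$\begin{aligned}
\Delta(i,i+1,j,l)&=\Delta(i,i+1,i+2,l)+\Delta(i+2,i+1,j,l),\\
\Delta(i+1,i,j,l)&=\Delta(i+1,i,j,i+2)+\Delta(i+1,i+2,j,l).
\end{aligned}$$
The claim follows by downward induction on $i$. $\square$

Let $m\ge2$ and $n=4m$. Call the cities $1,\ldots,3m$ *low* and the other $m$ cities *high*. The low cities are covered by the paths
$$\Gamma_t=\begin{cases}3t-2,\ 3t,\ 3t-1&\text{if $t$ is odd},\\ 3t-1,\ 3t,\ 3t-2&\text{if $t$ is even},\end{cases}\qquad 1\le t\le m .$$
The arc of $\Gamma_t$ between $3t-2$ and $3t$ is called *special*. A tour is *alternating* if it contains all paths $\Gamma_t$ and visits these paths and the high cities alternately.

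For an arc $(i,j)$, put $p(i,j)=1$ if $i<j$ and $i$ is odd, or if $i>j$ and $j$ is even. Otherwise put $p(i,j)=0$. Put $\lambda(i,j)=1$ if both ends are low, and $\lambda(i,j)=0$ otherwise. Every special arc has $p=\lambda=1$. Define $B=(b_{ij})$ by
$$b_{ij}=\begin{cases}0&\text{if $|i-j|\le 1$ or both $i$ and $j$ are high},\\ -1&\text{if $(i,j)$ is special},\\ p(i,j)+\lambda(i,j)&\text{otherwise.}\end{cases}$$

**Lemma 4.2.** *The matrix $B$ is an RM-matrix, and its optimal tours are exactly the alternating tours.*

**Proof.** Since $b_{i,i+1}=b_{i+1,i}=0$, Proposition 4.1 leaves the following inequalities, for $h\ge i+3$:
$$b_{i+2,h}\le b_{ih},\qquad b_{h,i+2}\le b_{hi},\tag{8}$$
$$b_{i+2,h}\le b_{i+2,i}+b_{i+1,h},\qquad b_{h,i+2}\le b_{i,i+2}+b_{h,i+1}.\tag{9}$$
Note that the entry of every arc is at most $p+\lambda$.

In (8), both sides vanish if $i$ is high. Otherwise the right-hand side equals $p+\lambda$, and the two arcs have the same values of $p$ and $\lambda$. So (8) holds.

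In (9), if $i+2$ is high, then the left-hand side is zero and no special arc occurs. Suppose that $i+2$ is low. Let $\lambda=1$ if $h$ is low and $\lambda=0$ otherwise. The two arcs on the right have a common value $p$, and the arc on the left has the value $1-p$. The left-hand side is therefore at most $1-p+\lambda$.

If $p=0$, the right-hand side equals $1+\lambda$. If $p=1$, it equals $3+\lambda$, minus $3$ for each special arc in it. At most one of its arcs is special, because their smaller ends are consecutive, while the smaller end of a special arc is congruent to $1$ modulo $3$. So the right-hand side is at least $\lambda$. This proves (9).

The only negative entries belong to the $m$ special arcs, so every tour has length at least $-m$. Each $\Gamma_t$ begins at an odd city and ends at an even city. Hence the arcs connecting it to high cities in an alternating tour have length zero, and every alternating tour has length $-m$.

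Conversely, a tour of length $-m$ contains all special arcs, and its other arcs have length zero. If $t$ is odd, then $3t-1$ is even, and the only arcs of length zero entering it come from $3t-2$ and $3t$. The special arc $(3t-2,3t)$ excludes the first, so the tour contains $\Gamma_t$. If $t$ is even, then $3t-1$ is odd, and the only arcs of length zero leaving it go to $3t-2$ and $3t$. The special arc $(3t,3t-2)$ excludes the first, so again the tour contains $\Gamma_t$.

An arc of length zero between two different paths joins $3t$ and $3t+1$ for some $t$. It cannot be used, since $3t$ is interior to $\Gamma_t$. Thus each of the $m$ paths is followed by one of the $m$ high cities, and the tour is alternating. $\square$

**Theorem 4.3.** *The TSP on RM-matrices is strongly NP-hard. It remains NP-hard when all entries are integers between $0$ and $4n^2$.*

**Proof.** We reduce from the Hamiltonian cycle problem in undirected bipartite graphs, which is NP-complete [8]. We may assume that the given graph $G$ has parts $\{x_1,\ldots,x_m\}$ and $\{y_1,\ldots,y_m\}$ with $m\ge2$. Represent $x_t$ by $\Gamma_t$ and $y_s$ by the high city $3m+s$. Let $P$ be the symmetric matrix that is $-1$ between $3m+s$ and the cities of $\Gamma_t$ whenever $x_ty_s$ is an edge of $G$, and $0$ elsewhere. Put
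$$C=[B,\ D+P]=n^2B+D+P .$$
By Lemma 4.2 and (5), this is an RM-matrix. Its optimal tours are the alternating tours that minimize $D+P$.

For any tour, $D(\tau)$ is twice the sum of its peaks minus twice the sum of its valleys. All alternating tours have the same valleys, namely the cities $3t-2$ and $3t-1$ for $1\le t\le m$, and all other cities are peaks. So $D$ is constant on these tours.

An alternating tour has $P(\tau)\ge-2m$, with equality exactly when it represents a Hamiltonian cycle of $G$. Hence an optimal tour for $C$ decides whether $G$ is Hamiltonian. Adding $n^2$ to every entry preserves (2)–(3) and the optimal tours, and puts all entries between $0$ and $4n^2$. $\square$

This answers the question of Burkard and Deĭneko. We leave open whether the TSP remains strongly NP-hard on RM-matrices whose asymmetry graph is a matching.
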